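# A Sharp Worst-Case Coverage–Efficiency Frontier for Online Conformal Forecasting under Heterogeneous Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal forecasters are compared through their coverage deviation and their Winkler score. We determine the worst-case trade-off between the two. Fix a miscoverage level $\alpha\le1/2$ and a horizon $h$. Consider a component whose base intervals have constant half-width and whose residuals are arbitrary up to $\chi$ times that half-width. Among deterministic methods whose long-run Winkler score is within a factor $1+\varepsilon$ of the base score, the best guarantee on excess misses over all time windows is $h\ln\chi/\lambda$, up to an additive $h$. Here $\lambda$ is the positive root of $\alpha(e^\lambda-1)=(1+\varepsilon)(e^{\alpha\lambda}-1)$. Controlling overcoverage as well, with empty sets permitted, adds $h(1-\alpha)/(2\varepsilon)$. Log-scale trackers attain both values without knowing $\chi$, so one learning rate serves all components. Although the Winkler score is convex, randomization moves the frontier. If $\chi$ is fixed and known and the score is measured in expectation, the optimal number of excess misses falls by a factor $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. We also quantify the cost of overlapping groups and of periodic recalibration with a finite tracker range.

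## 1 Introduction

A multivariate forecaster must report reliable intervals for every component, although the components may shift by very different amounts. Online conformal methods respond by widening the intervals after misses (Gibbs & Candès, 2021). Coverage alone can be obtained with useless intervals, so these methods are also judged by the Winkler score (Winkler, 1972).

Boundary-aware Conformal Recalibration (BaCR; Anonymous, 2026) illustrates the difficulty. Its trackers move within a finite quantile grid, and their saturation triggers a periodic increase of a log-scale parameter. The method obtains good Winkler scores empirically. However, its coverage identity contains a clipping term that need not vanish, and its theory does not bound the score. Its multi-step experiments also release feedback before it would be available in deployment.

This leaves a basic question. Suppose that a component requires intervals up to $\chi$ times wider than the base model provides, and that the Winkler score may increase by a fraction $\varepsilon$. How many excess misses are unavoidable, and which expansion rule incurs no more?

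We answer this question for $\alpha\le1/2$. The minimax statements below concern base intervals of constant width.

- **The deterministic frontier.** For every $\varepsilon>0$, $\chi>1$ and $h\ge1$, we determine the optimal worst-window coverage error to within $h$ misses, in both its one-sided and two-sided forms (Theorem 2). For one-step forecasts, the answer is accurate to a single miss.
- **One rule for all components.** A log-scale tracker attains the one-sided frontier with finite intervals and no knowledge of $\chi$. Its guarantees extend to unbounded data and to varying base widths with a known positive lower bound. It also competes with every expansion path chosen in hindsight, up to a charge for that path's variation (Theorem 1).
- **The value of randomization.** With known $\chi$ and expected score, randomized widths improve the one-sided frontier by an unbounded factor. We find the leading constant as $\varepsilon\to0$ for every $h$, and as $\chi\to\infty$ for $h=1$ (Theorem 3).
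- **Groups and periodic recalibration.** For deterministic methods and large $\chi$, protecting up to $k\le\exp(\chi^{1/5})$ groups per round replaces $\ln\chi$ by $\ln(k\chi)$ to first order (Theorem 4). A deterministic, scale-only periodic recalibrator can be optimal for large $\chi$ only if the logarithm of its tracker range grows linearly with the period (Proposition 1).

## 2 Related Work

**Conformal Prediction under Non-exchangeability.** Classical conformal guarantees require exchangeability (Vovk et al., 2005). Adaptive conformal inference removes this requirement but may issue infinite intervals (Gibbs & Candès, 2021). Quantile tracking keeps the intervals finite (Angelopoulos et al., 2023). When its step size is tuned so that its standard regret bound fits our budget, its cumulative coverage bound has order $\chi/\varepsilon$. Liu et al. (2026) interpret the radius as a bet and obtain cumulative error $O(\sqrt{T\ln T})$ under polynomial growth of the scores. Bharti et al. (2026) extend this to groups. Those guarantees are two-sided and need no multiplicative allowance. With any fixed allowance, Theorem 1 gives $O(\ln T)$ excess misses under the same growth, on every group and window.

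**Coverage and Efficiency.** Srinivas (2025) obtains near-optimal trade-offs between interval length and a multiplicative excess of misses on arbitrary sequences. Gui et al. (2026) and Liu (2026) determine, in order of magnitude, what pathwise coverage constraints cost when efficiency is evaluated on i.i.d. data. We evaluate both criteria on arbitrary streams and obtain sharp constants.

**Borrowed Ideas.** Exponential updates are not new. Yazidi & Hammer (2019) estimate quantiles multiplicatively, and Feldman et al. (2023) propose exponential stretching of the conformal state. Our contribution is the efficiency analysis, the optimal tuning and the converse bounds. The analysis draws on relative loss bounds (Kivinen & Warmuth, 1997), the betting view above, and the martingale argument of Cover (1965). The state is a CUSUM statistic (Page, 1954), and $\lambda$ is a Lundberg exponent (Asmussen & Albrecher, 2010). Interleaving and blocking for delays follow Weinberger & Ordentlich (2002). Our random widths resemble randomized ski rental (Karlin et al., 1994) and the smoothed Markov inequality (Huber, 2019).

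## 3 Problem Setup

**Online Forecasting.** We fix one component and one horizon $h$ and index rounds by target time. The interval $\widehat C_t$ for $Y_t$ may use observations only up to time $t-h$. Write $e_t=\mathbf 1\{Y_t\notin\widehat C_t\}$. Throughout,
$$0<\alpha\le\tfrac12,\qquad \kappa=2/\alpha,\qquad c=1+\varepsilon>1,\qquad p=\alpha/c .$$
The Winkler score is
$$W([l,u],y)=u-l+\kappa(l-y)_++\kappa(y-u)_+ .$$
A method may issue any bounded closed interval. It may also issue the empty set, which counts as a miss and is scored as a single point of the method's choice. Among our methods, only the two-sided tracker uses this option.

**Base Intervals.** An arbitrary base forecaster supplies intervals $[l_t,u_t]$ with half-widths $b_t\ge b$, where $b>0$ is known. Let $r_t$ be the distance from $Y_t$ to $[l_t,u_t]$. Expanding both endpoints by $\theta\ge0$ gives the score
$$W_t(\theta)=2b_t+2\theta+\kappa(r_t-\theta)_+,$$
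and produces a miss exactly when $r_t>\theta$.

**The Frontier.** For minimax statements the width is constant. After normalization, the base interval is $[-1,1]$ and $|Y_t|\le\chi$, where $\chi>1$. The environment knows the method. It may choose $Y_t$ using the observations and intervals of earlier rounds and its own randomness, but it does not see the method's random draws. A method is *efficient* if
$$\limsup_{T\to\infty}\ \frac1T\ \sup_{\text{environments}}\ \mathbb E\sum_{t\le T}\big[W(\widehat C_t,Y_t)-cW_t(0)\big]\le0. \tag{1}$$
It has *deficit at most $D\ge0$* if, in every environment, almost surely,
$$\sum_{t\in I}(e_t-\alpha)\le D\quad\text{for every window } I \text{ of consecutive rounds}. \tag{2}$$
Coverage on $I$ is then at least $1-\alpha-D/|I|$.

Let $D^{\det}$ and $D^{\rm rand}$ be the infima of $D$ over efficient deterministic and efficient randomized methods. Define $D^{\pm}$ like $D^{\det}$, with the absolute value of the sum in (2). Methods in these infima may know $\chi$ and may use the full values of past observations.

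## 4 Methodology

**Overview.** Each component counts its recent excess misses and uses this count as a log-scale. Expansion costs width on covered rounds. A miss of an expanded interval, however, certifies a large base score, which enlarges the available budget. The learning rate is chosen to balance these two effects.

**Learning Rate.** Let $\mu$ be a law on $[0,1]$ with mean below $\alpha$ and positive mass above $\alpha$. By strict convexity, there is a unique $\lambda(\mu)>0$ with
$$\int e^{\lambda(\mu)(f-\alpha)}\,d\mu(f)=1. \tag{3}$$
Write $\lambda_q$ when $\mu$ is Bernoulli$(q)$, and set $\lambda=\lambda_p$. This is the root given in the abstract.

**Log-scale Tracker.** Let $\mathcal G$ be a finite family of sets of rounds, called groups, such as calendar classes or predicted regimes. Each round belongs to at most $k$ groups, and its memberships are known when its interval is issued. The *basic tracker* has $k=1$ and one group containing all rounds.

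> **Algorithm 1: Log-scale tracker**
>
> Initialize $Z_{g,t}=0$ for $g\in\mathcal G$ and $t\le h$. For each round $t$:
>
> 1. Set $\theta_t=\dfrac bk\sum_{g\ni t}\big(e^{\lambda Z_{g,t}}-1\big)$.
> 2. Issue $\widehat C_t=[l_t-\theta_t,\ u_t+\theta_t]$.
> 3. When $Y_t$ arrives, set $Z_{g,t+h}=\big(Z_{g,t}+\mathbf 1\{t\in g\}(e_t-\alpha)\big)_+$ for all $g$.

**Two-sided Tracker.** In the normalized model, remove the clipping, so that $Z_{t+h}=Z_t+e_t-\alpha$. Use the centered interval with radius $e^{\lambda Z_t}$ when $Z_t\ge0$, and with radius $1+\eta Z_t$ when $Z_t<0$, where
$$\eta=\frac{2\varepsilon}{1-\alpha}.$$
A negative radius means the empty set, scored as the point $0$.

**Randomized Tracker.** Put
$$L=\ln(c/\varepsilon),\qquad p_0=\alpha(1-\varepsilon L)\in(0,p).$$
The randomized tracker uses the larger rate $\lambda_{p_0}$ and multiplies its expansion by an independent truncated exponential variable. Appendix A gives the two versions used in Theorem 3.

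## 5 Theoretical Analysis

We first state what Algorithm 1 guarantees and then show that the guarantee is optimal. All proofs are in Appendix A.

**Theorem 1 (Coverage and efficiency on every stream).** *Run Algorithm 1 on any real sequence with $b_t\ge b$.*

*(i) For every group $g$, window $I$ and $\chi\ge1$ such that $r_t\le(\chi-1)b$ on $g\cap I$,*
$$\sum_{t\in g\cap I}(e_t-\alpha)\le h\left(\frac{\ln(1+k(\chi-1))}{\lambda}+1\right). \tag{4}$$

*(ii) Let $D_T$ be the right side of (4) at $\chi=1+\max_{t\le T}r_t/b$. For any numbers $v_{g,t}\ge0$ with $v_{g,0}=0$, put $v_t=\sum_{g\ni t}v_{g,t}$. Then*
$$\sum_{t\le T}W_t(\theta_t)\le c\sum_{t\le T}W_t(v_t)+c\kappa\Big[\frac{bh|\mathcal G|}{k}+D_T\sum_{g}\sum_{t\le T}(v_{g,t}-v_{g,t-1})_+\Big]. \tag{5}$$

Taking $v=0$ shows that the tracker is efficient. Other choices compare it with an oracle that knows when each group shifts and by how much.

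**Theorem 2 (Deterministic frontier).** *For all $\alpha\le1/2$, $\varepsilon>0$, $\chi>1$ and $h\ge1$,*
$$\left|\frac{D^{\det}}h-\frac{\ln\chi}{\lambda}\right|\le1,\qquad\left|\frac{D^{\pm}}h-\frac{\ln\chi}{\lambda}-\frac{1-\alpha}{2\varepsilon}\right|\le1. \tag{6}$$
*The upper bounds are attained by the basic and two-sided trackers, neither of which uses $\chi$.*

As $\varepsilon\to0$, we have $\lambda\sim2\varepsilon/(1-\alpha)$. For fixed $\alpha$ and $\chi$, the frontier therefore becomes
$$\varepsilon D^{\det}\sim\frac{(1-\alpha)h}{2}\ln\chi,\qquad \varepsilon D^{\pm}\sim\frac{(1-\alpha)h}{2}(1+\ln\chi).$$

Components with different $\chi$ need no separate tuning of the learning rate. The horizon, in contrast, multiplies the worst-case error. An evaluation that releases all multi-step targets immediately measures the problem with $h=1$.

For example, $\alpha=0.1$ and $\varepsilon=0.05$ give $\lambda\approx0.107$. At $\chi=3$, the optimal deficit is $10.2\pm1$ misses for $h=1$ and about $123\pm12$ for $h=12$. At $\chi=100$ and $h=1$, it is $42.9\pm1$.

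**Theorem 3 (Randomized frontier).**

*(i) Fix $\alpha\le1/2$ and $\chi>1$. As $\varepsilon\to0$, uniformly in $h$,*
$$D^{\rm rand}=(1+o(1))\,\frac{(1-\alpha)\,h\ln\chi}{2\varepsilon\ln(1/\varepsilon)}. \tag{7}$$
*The lower bound holds even if streams are fixed in advance and (2) is required only in expectation for each window.*

*(ii) Fix $\alpha\le1/2$ and $\varepsilon>0$, and let $h=1$. Then $D^{\rm rand}=\ln\chi/\lambda_{p_0}+O(1)$, uniformly over $\chi>1$.*

Against a deterministic method, the environment can place an observation just outside the interval and cause a miss at the least possible base score. A random endpoint prevents this. In the example above, the exponent rises from $0.107$ to $\lambda_{p_0}\approx0.355$. Coverage still holds on every realization of the draws.

For the next result, require (2) on $g\cap I$ for every group $g$ and window $I$. Let $D^{\det}_k$ be the supremum of the resulting deterministic frontier over finite families with at most $k$ groups per round.

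**Theorem 4 (Overlapping groups).** *Fix $\alpha\le1/2$ and $\varepsilon>0$. As $\chi\to\infty$, uniformly over $h\ge1$ and $1\le k\le\exp(\chi^{1/5})$,*
$$D_k^{\det}=\frac h\lambda\Big(\ln(k\chi)+O\big(\ln\ln(k\chi)\big)\Big).$$

Finally, we consider a centered, scale-only model of BaCR's two mechanisms. For $\Gamma\ge1$, a *$(P,\Gamma)$-method* fixes a scale $s\ge0$ at the start of each period of $P$ rounds. During that period it issues intervals $[-\rho_t,\rho_t]$ with $s\le\rho_t\le\Gamma s$.

**Proposition 1 (Periodic recalibration).** *Let $h=1$. Every efficient deterministic $(P,\Gamma)$-method with deficit at most $D$ satisfies*
$$D\ge P\left(\frac{(1-\alpha)\ln\big(1+(\chi-1)(1-\frac1{c\Gamma})\big)}{\ln(c\Gamma/\alpha)}-1\right).$$
*The basic tracker is a $(P,e^{\lambda P})$-method.*

Thus, for fixed $P$ and $\Gamma$, attaining the frontier to first order as $\chi\to\infty$ requires $\ln\Gamma\ge(1-\alpha)\lambda P-\ln(c/\alpha)$. The range $\ln\Gamma=\lambda P$ suffices.

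**Remark 1 (Scope).** These are worst-case results on empirical coverage, and they do not imply conditional coverage. The group guarantees are one-sided. The randomized trackers use $\chi$ and control the score in expectation. Random widths also reduce reproducibility between runs (Min et al., 2026). For fixed $\varepsilon$ and $h>1$, we bound $D^{\rm rand}$ on both sides in (15) and (17), but do not determine its leading constant.

## 6 Conclusion

We determined, to within $h$ misses, how much worst-case coverage a deterministic method can obtain from a given relative increase in Winkler score over a constant-width base. The shift enters logarithmically, the horizon enters linearly, and one explicit exponent converts the score budget into a learning rate. This supports log-scale expansion as a response to heterogeneous shifts. For small budgets, known range and expected score, randomization gains a further factor asymptotic to $\ln(1/\varepsilon)$.

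## A Theoretical Analysis

We repeatedly use $\kappa\alpha=c\kappa p=2$ and $c\kappa(\alpha-p)=2\varepsilon$.

### A.1 Exponents and Potentials

**Lemma 1 (Small exponents).** *If laws $\mu_n$ on $[0,1]$ with means $q_n<\alpha$ converge weakly to Bernoulli$(\alpha)$, then*
$$\lambda(\mu_n)\sim\frac{2(\alpha-q_n)}{\alpha(1-\alpha)}.$$

*Proof.* For each fixed $x>0$, the integral $\int e^{x(f-\alpha)}d\mu_n$ has a limit greater than one. Convexity then gives $\lambda(\mu_n)\to0$. Expanding (3) and dividing by $\lambda(\mu_n)$ yields $\alpha-q_n=\frac12\lambda(\mu_n)(\alpha(1-\alpha)+o(1))$. ∎

For $q\in(0,\alpha)$, define
$$\beta_q=e^{\lambda_q(1-\alpha)}-e^{-\lambda_q\alpha},\qquad\psi_q(z)=\frac{e^{\lambda_qz}-1}{\beta_q}-z .$$

**Lemma 2 (Potential identity).** *For $z\in\mathbb R$ and $f\in\{0,1\}$,*
$$\psi_q(z+f-\alpha)-\psi_q(z)=(e^{\lambda_qz}-1)(f-q)+\alpha-q. \tag{8}$$
*Moreover, $\psi_q(0)=0$, $\psi_q(z_+)\le\psi_q(z)$ and $\psi_q\ge-1$.*

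*Proof.* On $\{0,1\}$, the function $e^{\lambda_q(f-\alpha)}$ has slope $\beta_q$ and Bernoulli$(q)$ mean one. It therefore equals $1+\beta_q(f-q)$, which gives (8).

Since $\alpha\le1/2$, we have $\beta_q\ge2\sinh(\lambda_q/2)\ge\lambda_q$. For $z\le0$, it follows that $\psi_q(z)\ge(\lambda_q/\beta_q-1)z\ge0$. On $[0,1]$, we have $\psi_q(z)\ge-z\ge-1$. Finally, $\beta_q\le\lambda_qe^{\lambda_q}$, so $\psi_q$ increases on $[1,\infty)$. ∎

### A.2 Guarantees for the Deterministic Trackers

**Proof of Theorem 1.** (i) Fix a residue class modulo $h$. If it has no miss in $g\cap I$, its contribution is nonpositive. Otherwise let $t$ be its last such miss. Then
$$\tfrac bk(e^{\lambda Z_{g,t}}-1)\le\theta_t<r_t\le(\chi-1)b,$$
so $Z_{g,t}\le\lambda^{-1}\ln(1+k(\chi-1))$. By the recursion, the earlier rounds of this class in $g\cap I$ contribute at most $Z_{g,t}$. Round $t$ contributes less than one, and later rounds contribute negatively. Summing over the $h$ classes gives (4).

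(ii) For $v\ge0$, we have $(r_t-\theta_t)_+\le c\,e_t(r_t-\theta_t)$ and $(r_t-v)_+\ge e_t(r_t-v)$. Hence
$$W_t(\theta_t)-cW_t(v)\le-2\varepsilon b-c\kappa\theta_t(e_t-p)+c\kappa v(e_t-\alpha). \tag{9}$$
Apply Lemma 2 to each of the at most $k$ groups containing $t$. This gives
$$-c\kappa\theta_t(e_t-p)\le\frac{c\kappa b}k\sum_{g\ni t}\big[\psi_p(Z_{g,t})-\psi_p(Z_{g,t+h})\big]+2\varepsilon b .$$
The terms $2\varepsilon b$ cancel. For each group and residue class, the potential differences telescope to at most one. This accounts for the first term in the brackets of (5).

For the last term of (9), write
$$\sum_{t\in g,\ t\le T}v_{g,t}(e_t-\alpha)=\int_0^\infty\sum_{t\in g,\ t\le T:\ v_{g,t}>x}(e_t-\alpha)\,dx .$$
The set $\{t\le T:v_{g,t}>x\}$ is a union of disjoint windows, one for each $t$ with $v_{g,t-1}\le x<v_{g,t}$. By (i), each contributes at most $D_T$. Integrating over $x$ and summing over $g$ proves (5). ∎

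From now on we use the normalized model. Write $B=\chi-1$, and let $W$ and $W^0$ be the scores of the method and the base in one round.

**Proof of the upper bounds in Theorem 2.** The one-sided bound follows from Theorem 1.

For the two-sided tracker, a miss requires $Z_t<\ln\chi/\lambda$, and a cover requires $Z_t\ge-1/\eta$. Every state therefore lies in
$$[-1/\eta-\alpha,\ \ln\chi/\lambda+1-\alpha].$$
The sum of $e_t-\alpha$ over one residue class in a window is a difference of two states. This proves the coverage bound.

For efficiency, define
$$\Phi_+=c\kappa\psi_p,\qquad\Phi_-(z)=\frac{\kappa\eta}2\big(z^2-(1-2\alpha)z\big).$$
At a state $z\ge0$, (8) and (9) give $W-cW^0\le\Phi_+(z)-\Phi_+(z+e_t-\alpha)$.

At a state $z<0$, we have $W-W^0\le-\kappa\eta z(e_t-\alpha)$. For a nonempty interval this follows directly from the score formula. For the empty set it follows from $W-W^0\le\kappa(1-\alpha)$ and $-\eta z>1$. Since $W^0\ge2$,
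$$W-cW^0\le-\kappa\eta z(e_t-\alpha)-2\varepsilon=\Phi_-(z)-\Phi_-(z+e_t-\alpha).$$
The equality uses $(f-\alpha)^2-(1-2\alpha)(f-\alpha)=\alpha(1-\alpha)$ for $f\in\{0,1\}$.

Let $\Phi$ equal $\Phi_+$ on $[0,\infty)$ and $\Phi_-$ on $(-\infty,0)$. The two functions agree at $-\alpha$, $0$ and $1-\alpha$, where their values are $2\varepsilon$, $0$ and $2\varepsilon$. The third derivative of $\Phi_+-\Phi_-$ is positive. By the interpolation remainder formula, this difference has the sign of $(x+\alpha)\,x\,(x-1+\alpha)$.

Consequently $\Phi=\min(\Phi_+,\Phi_-)$ on $[-\alpha,1-\alpha]$, which contains every state reached by crossing zero. Every round thus satisfies $W-cW^0\le\Phi(Z_t)-\Phi(Z_{t+h})$. Since $\Phi\ge-c\kappa$, the total is at most $hc\kappa$. ∎

### A.3 Deterministic Lower Bounds

Divide time into blocks of $h$ rounds. All intervals in a block are chosen without any observation from that block. Let $X_n$ be the average of $W-cW^0$ in block $n$, and let $f_n$ be its fraction of misses.

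Call $H:[0,1]\to\mathbb R$ *$K$-admissible* if it is strictly increasing and continuously differentiable, with $H(0)=0$ and $H'\le K$. The next lemma applies to any sequence of pairs $(X_n,f_n)$ with $f_n\in[0,1]$.

**Lemma 3 (From one block to the frontier).** *Let $\mu$ be as in (3), with mean $q$, and let $K,w>0$. Suppose that, for every $\gamma>0$ and every $K$-admissible $H$ determined by the past, the environment can ensure*
$$\mathbb E[X_n+H(f_n)\mid\text{past}]\ge\int H\,d\mu-w-\gamma. \tag{10}$$
*Suppose also that, in every such environment, $\limsup_n n^{-1}\mathbb E\sum_{i\le n}X_i\le0$ and all consecutive sums of $f_i-\alpha$ are at most $d$, where $d\ge0$. Then*
$$d\ge\frac{\ln\big(1+K(\alpha-q)/w\big)}{\lambda(\mu)}-1 .$$

*Proof.* Write $\tau=\lambda(\mu)$ and suppose the conclusion fails. Choose $M>w/(\alpha-q)$ with $M(e^{\tau(d+1)}-1)\le K$, and set
$$\Psi(z)=M\left(\frac{e^{\tau(z+\alpha)}-e^{\tau\alpha}}{\tau}-z\right). \tag{11}$$
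This function vanishes at zero and increases strictly on $[-\alpha,\infty)$. By (3),
$$\int\Psi(z+f-\alpha)\,d\mu(f)=\Psi(z)+M(\alpha-q).$$

Let $Z_0=0$ and $Z_n=(Z_{n-1}+f_n-\alpha)_+$. Each $Z_n$ is a possibly empty consecutive sum, so $Z_n\in[0,d]$. In block $n$, use
$$H(f)=\Psi(Z_{n-1}+f-\alpha)-\Psi(Z_{n-1}-\alpha).$$
Its derivative is $M(e^{\tau(Z_{n-1}+f)}-1)\le K$, so it is admissible. Since $\Psi(x_+)\ge\Psi(x)$ for $x\ge-\alpha$, (10) gives
$$\mathbb E[X_n+\Psi(Z_n)-\Psi(Z_{n-1})]\ge M(\alpha-q)-w-\gamma .$$
The right side is positive for small $\gamma$, while $\Psi$ is bounded on $[0,d]$. Hence $\mathbb E\sum_{i\le n}X_i$ grows linearly, a contradiction. ∎

For an issued interval $[l,u]$, or for the point used to score an empty set, define
$$\rho=\min(u,-l),\qquad\theta=(\rho-1)_+ .$$
The *near side* is the positive side if $\rho=u$ and the negative side otherwise. An observation on the near side with $|y|=1+r$ and $r\ge0$ satisfies
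$$W\ge2\rho+\kappa(1-\rho)_+\ge2+2\theta,\qquad W-cW^0\ge2\theta-c\kappa r-2\varepsilon. \tag{12}$$
It is missed whenever $r>\theta$.

**Lemma 4 (One deterministic block).** *Fix the outputs in a block, and let $H(0)=0$.*

*(i) If $H$ is nondecreasing and $c\kappa B$-Lipschitz, then for each $\gamma>0$ some observations in $[-\chi,\chi]$ give $X+H(f)\ge pH(1)-2\varepsilon-\gamma$.*

*(ii) If $H$ is nonincreasing and $\kappa$-Lipschitz, then some observations in $[-1,1]$ give $X+H(f)\ge\alpha H(1)-2\varepsilon$.*

*Proof.* (i) Let $f_0$ be the fraction of rounds with $\theta<B$. Consider two responses, both on the near side.

- The *quiet response* takes $r=0$ in every round.
- The *forcing response* takes $r$ slightly above $\theta$ when $\theta<B$, and $r=0$ otherwise.

Give them weights $1-p$ and $p$. By (12) and $pc\kappa=2$, the weighted average of $X+2\varepsilon$ is at least $2B(1-f_0)-\gamma$. The weighted average of $H(f)$ is at least
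$$pH(f_0)\ge pH(1)-2B(1-f_0).$$
One of the two responses therefore satisfies the claim.

(ii) Let $f_1$ be the fraction of outputs that do not contain zero. The first response takes $y=0$ when the output contains zero, and $|y|=1$ on the near side otherwise. The second always takes $|y|=1$ on the near side. Give them weights $1-\alpha$ and $\alpha$. Under both, $W^0=2$.

For an output containing zero, the weighted average of $W-2$ is at least $2\rho-2+2(1-\rho)_+\ge0$. For any other output, $\rho\le0$ and $W-2\ge\kappa-2=\kappa(1-\alpha)$. Thus the weighted average of $X+2\varepsilon$ is at least $\kappa(1-\alpha)f_1$.

The first response has $f=f_1$, so the weighted average of $H(f)$ is at least $-(1-\alpha)\kappa f_1+\alpha H(1)$. Adding the two bounds proves the claim. ∎

**Proof of the lower bounds in Theorem 2.** For the one-sided bound, combine Lemmas 3 and 4(i), with $\mu=\text{Bernoulli}(p)$, $K=c\kappa B$, $w=2\varepsilon$ and $d=D/h$. Since $K(\alpha-p)/w=B$, we obtain $D/h\ge\ln\chi/\lambda-1$.

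For the two-sided bound, suppose an efficient method has
$$d=D/h<\ln\chi/\lambda+1/\eta-2 .$$
Choose $z_0$ with $[z_0,z_0+d]\subset(1-1/\eta,\ \ln\chi/\lambda-1)$. Let $S_n=\sum_{i\le n}(f_i-\alpha)$, with $S_0=0$, and put
$$x_n=z_0+S_n-\min_{0\le i\le n}S_i\in[z_0,z_0+d].$$
The strict inclusion permits $M>c\kappa$ and $\eta'>\eta$ such that
$$M(e^{\lambda(z_0+d+1)}-1)\le c\kappa B,\qquad\eta'(1-z_0)\le1 .$$

Take $\Psi$ from (11) with $\tau=\lambda$, and set $\Psi_-(x)=\frac{\kappa\eta'}2(x^2-2(1-\alpha)x)$. Let $\overline\Psi$ equal $\Psi$ on $[0,\infty)$ and $\Psi_-$ on $(-\infty,0)$. Then $\overline\Psi\ge0$, whereas $\Psi\le0$ on $[-\alpha,0]$ and $\Psi_-\le0$ on $[0,1-\alpha]$. Hence $\overline\Psi\ge\Psi$ on $[-\alpha,\infty)$ and $\overline\Psi\ge\Psi_-$ on $(-\infty,1-\alpha]$.

Let $x=x_{n-1}$, and consider
$$A_n=X_n+\overline\Psi(x+f_n-\alpha)-\overline\Psi(x).$$

- If $x\ge0$, apply Lemma 4(i) to $H(f)=\Psi(x+f-\alpha)-\Psi(x-\alpha)$. This gives $A_n\ge M(\alpha-p)-2\varepsilon-\gamma$, which is positive for small $\gamma$.
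- If $x<0$, the function $H(f)=\Psi_-(x+f-\alpha)-\Psi_-(x-\alpha)$ is nonincreasing, with $|H'|\le\kappa\eta'(1-x)\le\kappa$. Lemma 4(ii) gives $A_n\ge\eta'(1-\alpha)-2\varepsilon>0$.

So $A_n$ is bounded below by a positive constant. The corrections $x_n-(x_{n-1}+f_n-\alpha)$ are the decreases of the running minimum of $S$. By the two-sided guarantee, they sum to at most $d$. Since $\overline\Psi$ is bounded and Lipschitz on the relevant compact interval,
$$\sum_{i\le n}X_i=\sum_{i\le n}A_i+O(1).$$
This contradicts (1). ∎

### A.4 Randomized Methods

Define
$$G(\theta,r)=2\theta+\kappa(r-\theta)_+-c\kappa r .$$
For a random $\theta\ge0$, write $F(r)=\Pr(\theta<r)$. Then
$$\mathbb EG(\theta,r)=2\mathbb E\theta-I(r),\qquad I(r)=\kappa\int_0^r(c-F(x))\,dx. \tag{13}$$

**Lemma 5 (Symmetrization).** *Let the output $[l,u]$ be random, and let $y=\sigma(1+r)$ with $r\ge0$ and an independent fair sign $\sigma$. Put $\theta=(u-1)_+$ if $\sigma=1$, and $\theta=(-l-1)_+$ otherwise. Then the miss probability is at least $F(r)$, and $\mathbb E[W-cW^0]\ge\mathbb EG(\theta,r)-2\varepsilon$.*

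*Proof.* The event $\theta<r$ implies a miss. For a fixed output,
$$\mathbb E_\sigma W\ge\big[u+\tfrac\kappa2(1+r-u)_+\big]+\big[-l+\tfrac\kappa2(1+r+l)_+\big].$$
Since $\kappa\ge2$, the first bracket does not increase when $u$ is replaced by $\max(u,1)$. The same holds for the second bracket and $-l$. Hence $\mathbb EW\ge2+\mathbb E[2\theta+\kappa(r-\theta)_+]$. Subtracting $cW^0=c(2+\kappa r)$ completes the proof. ∎

Let $\varphi(x)=(1-x)/(c-x)$, and define a law $\mu^*$ on $[0,1]$ by $\mu^*((x,1])=\alpha\varphi(x)$ for $x\in[0,1]$. Its mean is $p_0$, because $\int_0^1dx/(c-x)=L$.

**Lemma 6 (One randomized block).** *For every random $\theta\ge0$ and every $(\kappa B/L)$-admissible $H$,*
$$\sup_{0\le r\le B}\big[\mathbb EG(\theta,r)+H(F(r))\big]\ge\int H\,d\mu^*. \tag{14}$$

*Proof.* We may assume $\mathbb E\theta<\infty$. Let $s=\sup_{0\le r\le B}[H(F(r))-I(r)]$. Taking $r=0$ shows that $s\ge0$. By (13), the left side of (14) equals $2\mathbb E\theta+s$.

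Let $J$ be the inverse of $H$, extended by $J(y)=1$ for $y\ge H(1)$. Then $F(r)\le J(s+I(r))$ on $[0,B]$. The function $I$ is Lipschitz and strictly increasing, with $I'=\kappa(c-F)$ almost everywhere. Substituting $y=s+I(r)$ gives
$$B=\int_0^B\frac{I'(r)\,dr}{\kappa(c-F(r))}\le\int_s^{s+I(B)}\frac{dy}{\kappa(c-J(y))}.$$
On the other hand,
$$\int_0^{H(1)}\frac{dy}{\kappa(c-J(y))}=\int_0^1\frac{H'(f)\,df}{\kappa(c-f)}\le B .$$
The integrand is positive, so these two inequalities force $s+I(B)\ge H(1)$.

Since $\varphi$ is decreasing with values in $[0,1]$, the same substitution gives
$$2\mathbb E\theta\ge2\int_0^B(1-F(r))\,dr=\alpha\int_0^B\varphi(F(r))I'(r)\,dr\ge\alpha\int_s^{s+I(B)}\varphi(J(y))\,dy .$$
The last expression is at least
$$\alpha\int_0^{H(1)}\varphi(J(y))\,dy-s=\alpha\int_0^1H'(f)\varphi(f)\,df-s=\int H\,d\mu^*-s .$$
This proves (14). ∎

**Proof of the lower bounds in Theorem 3.** For (i), suppose that (1) holds over fixed streams and that every window has expected excess misses at most $D$ on every fixed stream. Both properties survive averaging over streams drawn independently of the method.

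In block $n$, take $Y_t=\sigma_t(1+r_n)$, with independent fair signs and a deterministic $r_n\in[0,B]$. Given $r_1,\dots,r_{n-1}$, let $F_n$ be the function $F$ for the variable $\theta$ of Lemma 5 at a uniformly chosen round of the block. The probability includes the method's draws and all signs. Because of the delay, $F_n$ does not depend on $r_n$, and each sign is independent of its interval.

Apply Lemma 3 to the deterministic pairs $(\mathbb EX_n,F_n(r_n))$. The second coordinate is at most the expected miss fraction, so we may take $d=D/h$. By Lemmas 5 and 6, $r_n$ can be chosen to satisfy (10) with $\mu=\mu^*$, $K=\kappa B/L$ and $w=2\varepsilon$. Since $K(\alpha-p_0)/w=B$,
$$D\ge h\left(\frac{\ln\chi}{\lambda(\mu^*)}-1\right). \tag{15}$$
As $\varepsilon\to0$, the law $\mu^*$ converges weakly to Bernoulli$(\alpha)$. Lemma 1 gives $\lambda(\mu^*)\sim2\varepsilon L/(1-\alpha)$, which proves the lower bound in (7).

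For (ii), let $h=1$. Condition on the environment's history and use a fresh fair sign. Now $f_n\in\{0,1\}$, so the conditional mean of $H(f_n)$ is at least $H(1)F(r)$. Apply Lemma 6 to the linear function $f\mapsto H(1)f$. This yields (10) for $\mu=\text{Bernoulli}(p_0)$, with the same $K$ and $w$. By left continuity in $r$, a near-maximizer can be chosen among the rationals, and hence measurably. Lemma 3 gives $D\ge\ln\chi/\lambda_{p_0}-1$. ∎

**Proof of the upper bounds in Theorem 3.** In each round, draw an independent $V$ with
$$\Pr(V\le v)=c(1-e^{-v}),\qquad 0\le v\le L .$$
Its mean is $1-\varepsilon L=p_0/\alpha$. Given $\Delta\ge0$, the *random action* expands the base interval by $\theta=\min(B,\Delta V/\kappa)$. The *safe action* expands it by $\theta=B$ and cannot miss.

For the random action with $\Delta>0$, direct integration in (13) gives $I(r)=\Delta F(r)$ for $r\le\min(B,\Delta L/\kappa)$. For larger $r\le B$, we have $F(r)=1$, while $I$ keeps increasing. Therefore, for every $r\in[0,B]$,
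$$\mathbb E[G(\theta,r)+\Delta e_t]\le2\mathbb E\theta=\alpha\Delta\,\mathbb E\min(V,\kappa B/\Delta)\le p_0\Delta. \tag{16}$$
The bound $p_0\Delta$ also holds when $\Delta=0$. For the safe action, the left side is at most $2B$. Under either action, $W-cW^0=G-2\varepsilon$. Both versions below use the clipped state $Z_t$ of the basic tracker.

*First version.* Set $M=\kappa/L$ and $\Delta=M(e^{\lambda_{p_0}Z_t}-1)$. Take the safe action if $p_0\Delta\ge2B$, and the random action otherwise. Since $M(\alpha-p_0)=2\varepsilon$, Lemma 2 and (16) give
$$\mathbb E\big[W-cW^0+M\psi_{p_0}(Z_{t+h})-M\psi_{p_0}(Z_t)\big]\le0 .$$
The potential is bounded below, so the method is efficient. A miss requires $p_0\Delta<2B$. The last-miss argument of Theorem 1 gives
$$D^{\rm rand}\le h\left(\frac{\ln(1+\alpha BL/p_0)}{\lambda_{p_0}}+1\right). \tag{17}$$
This proves the upper bound in (ii).

*Second version.* For (i), we must remove the factor $L$ inside the logarithm. We add a faster exponential that becomes significant only near the top of the range. For small $\varepsilon$, put
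$$q=\alpha(1-\varepsilon L^2)\in(0,p_0),\qquad v_1=\ln\frac1{\varepsilon L^2}\in(0,L).$$
Then $v_1\sim L$, and
$$\mathbb E\min(V,v_1)=c(1-e^{-v_1})-\varepsilon v_1\le1-e^{-v_1}=q/\alpha .$$
Thus the bound in (16) improves to $q\Delta$ whenever $\Delta\ge\kappa B/v_1$.

Define $M_1$, $z_1$ and $M_2$ by
$$M_1=\Big(1-\frac1L\Big)\frac\kappa L,\qquad M_1(e^{\lambda_{p_0}z_1}-1)=\frac{\kappa B}{v_1},\qquad M_2=\frac{\kappa}{L^3}e^{-\lambda_qz_1}.$$
Use $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=M_1(e^{\lambda_{p_0}Z_t}-1),\qquad\Delta_2=M_2(e^{\lambda_qZ_t}-1).$$
Take the safe action if $q\Delta\ge2B$, and the random action otherwise.

Consider the potential $M_1\psi_{p_0}+M_2\psi_q$. By Lemma 2, the conditional mean of $W-cW^0$ plus the potential increment is at most
$$\mathbb E[G+\Delta e_t]-p_0\Delta_1-q\Delta_2+M_2(\alpha-q)-\frac{2\varepsilon}L. \tag{18}$$
Note that $(\alpha-q)M_2e^{\lambda_qz_1}=2\varepsilon/L$. If the action is safe or $Z_t\ge z_1$, the first term of (18) is at most $q\Delta$, so (18) is nonpositive. Otherwise the first term is at most $p_0\Delta$, and (18) is at most
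$$(\alpha-q)(\Delta_2+M_2)-2\varepsilon/L\le0 .$$
The method is therefore efficient.

A miss requires $q\Delta_2<2B$, which implies
$$Z_t\le z_1+\frac{\ln(1+\alpha BL^3/q)}{\lambda_q}.$$
As $\varepsilon\to0$, we have $e^{\lambda_{p_0}z_1}\to\chi$. Lemma 1 gives $\lambda_{p_0}\sim2\varepsilon L/(1-\alpha)$ and $\lambda_q\sim2\varepsilon L^2/(1-\alpha)$. The second summand is thus $O(\ln L/(\varepsilon L^2))=o(z_1)$. The last-miss argument bounds the deficit by $(1+o(1))hz_1$, which proves (7). ∎

### A.5 Overlapping Groups and Periodic Recalibration

**Proof of Theorem 4.** The upper bound follows from Theorem 1. In the lower bound, implied constants depend only on $\alpha$ and $\varepsilon$.

Let $a=pe^{\lambda(1-\alpha)}$, so that $1-a=(1-p)e^{-\lambda\alpha}$. The derivative of the convex function in (3) at its positive root is $a-\alpha$, so $\alpha<a<1$. Set
$$\Lambda=\ln(k\chi),\qquad m=\left\lfloor\frac{\Lambda-3\ln\Lambda}{\lambda(a-\alpha)}\right\rfloor,\qquad\pi=\Pr(\mathrm{Bin}(m,p)\ge am).$$
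For each $j$,
$$\Pr(\mathrm{Bin}(m,p)=j)=e^{-\lambda(j-\alpha m)}\Pr(\mathrm{Bin}(m,a)=j).$$
Summing over $j\ge am$ bounds $\pi$ from above, and Stirling's formula at $j=\lceil am\rceil$ bounds it from below:
$$\frac{\Lambda^{5/2}}{k\chi}\lesssim\pi\lesssim\frac{\Lambda^3}{k\chi}.$$
Since $\ln k\le\chi^{1/5}$, it follows that
$$mk\pi\to0,\qquad Bk\pi/m^2\to\infty. \tag{19}$$

*The groups.* Divide time into epochs of $n=m^k$ blocks, and identify the blocks of each epoch with the grid $\{1,\dots,m\}^k$. Each axis-parallel line defines one group, consisting of its blocks in all epochs. Every round belongs to $k$ groups.

For $\omega\in\{0,1\}^n$, call a line *heavy* if it contains at least $am$ ones. Let $\nu(\omega)$ be the largest number of pairwise disjoint heavy lines. Changing one bit from zero to one increases $\nu$ by zero or one.

Suppose the bits are independent Bernoulli$(p)$. Each line meets fewer than $mk$ other lines, each in a single cell. Given that it is heavy, any one of these neighbors is heavy with probability at most $\pi/p$. Counting heavy lines with no heavy neighbor and using (19), we get, for large $\chi$,
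$$\mathbb E\nu\ge\frac{kn}m\,\pi\Big(1-\frac{mk\pi}p\Big)\ge\frac{kn\pi}{2m}.$$

*The environment.* Let $K=c\kappa B/m$ and $U_i=K\,\mathbb E[\nu\mid\omega_1,\dots,\omega_i]$. Then $U_i-U_{i-1}=\Delta_i(\omega_i-p)$, where $\Delta_i\in[0,K]$ depends only on earlier bits.

The environment chooses the bits sequentially. Let $\bar\theta$ be the average of $\theta=(\rho-1)_+$ in block $i$.

- If $c\kappa\bar\theta>\Delta_i$, it sets $\omega_i=0$ and uses the quiet response of Lemma 4. Then $X_i+2\varepsilon\ge2\bar\theta\ge p\Delta_i$.
- Otherwise it sets $\omega_i=1$ and uses the forcing response. Then $X_i+2\varepsilon\ge-(1-p)c\kappa\bar\theta-\gamma\ge-(1-p)\Delta_i-\gamma$. Since $\bar\theta\le B/m$, at least a fraction $1-1/m$ of the block is missed.

In both cases, $X_i\ge U_{i-1}-U_i-2\varepsilon-\gamma$.

A heavy line gives its group at least $h((a-\alpha)m-1)$ excess misses within the epoch. If the method guarantees a smaller deficit, no line is heavy and $U_n=0$. In every epoch we then have
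$$\frac1n\sum_{i\le n}X_i\ge\frac{c\kappa Bk\pi}{2m^2}-2\varepsilon-\gamma .$$
By (19), this is positive for large $\chi$, contradicting (1). Hence
$$D_k^{\det}\ge h((a-\alpha)m-1)=\frac h\lambda\big(\Lambda-O(\ln\Lambda)\big).\qquad∎$$

**Proof of Proposition 1.** Treat each period as a block, and put $q=\alpha/(c\Gamma)$, so that $2s=q\,c\kappa\Gamma s$. Let $H$ be $c\kappa B$-admissible.

If $c\kappa\Gamma s\le H(1)$, then $\Gamma s\le B$, and the environment takes $Y_t=1+\Gamma s$ throughout the period. Every round is missed, and
$$X+H(1)\ge2s-c\kappa\Gamma s-2c+H(1)\ge qH(1)-2c .$$
Otherwise it takes $Y_t=0$, which gives $X+H(f)\ge2s-2c\ge qH(1)-2c$.

Apply Lemma 3 with $\mu=\text{Bernoulli}(q)$, $K=c\kappa B$, $w=2c$ and $d=D/P$. Here $K(\alpha-q)/w=B(1-\frac1{c\Gamma})$. Equation (3) gives $qe^{\lambda_q(1-\alpha)}\le1$, so $\lambda_q\le\ln(c\Gamma/\alpha)/(1-\alpha)$. This proves the lower bound.

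If the basic tracker starts a period at state $z$, its state stays in $[z-\alpha P,\ z+(1-\alpha)P]$ during that period. Its radius $e^{\lambda Z_t}$ therefore lies in $[s,e^{\lambda P}s]$ with $s=e^{\lambda(z-\alpha P)}$. ∎
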